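# Extrapolating from a Few Raters to Every User with Reward Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-feature model is trained on comparisons made by a group of raters and later adapted to people outside that group. Existing guarantees for this step either concern the average user or assume that the data reveal the scale of the rewards. We ask when ranking responses as the raters do forces the features to work for *every* user. Suppose that preferences are linear in $k$ unknown, continuously varying criteria, and that the model has $d\ge k$ features, which may be arbitrary functions. We prove that $m$ raters drawn from a continuous density suffice with probability one if and only if $m>d$ and $(2k-d)(m-d)\ge m-2$. Once $d\ge 2k-1$, no finite group suffices. For users who simply like or dislike each criterion, the number of raters needed jumps from $O(k)$ to $2^{k-1}$ when one feature is added to a model with $2k-3$. The obstruction arises because responses are only compared within a context, and comparisons across contexts move the limit to $k(k+1)/2$ features. Under a regularity condition, we also show that the error of the worst user is at most a constant times that of the worst rater. This gives a generalisation bound that holds for any user and tends to zero with a fixed group of raters.

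## 1 Introduction

People disagree about which of two responses is better, so a reward model for a language model should be able to adapt to the person using it. Barreto et al. [1] propose to do this with a *reward-feature model* (RFM). A network computes $d$ shared features, and each person's reward is a linear combination of them. The features are trained on a group of raters and then frozen. The hope is that they will also serve people whose tastes did not appear in training.

To see what can go wrong, suppose that responses differ in length $\phi_1$ and formality $\phi_2$, and that a user's reward is $\omega_1\phi_1+\omega_2\phi_2$. Consider a model that multiplies this reward by $\omega_1+\omega_2$ on half of the prompts and by $\omega_1-\omega_2$ on the other half. Its output is linear in $(\omega_1^2,\omega_1\omega_2,\omega_2^2)$, so it is an RFM with three features. It ranks responses perfectly for everyone with $\omega_1>|\omega_2|$, and no number of such raters will expose a fault. Yet for a user who cares only about formality, the ranking is reversed on half of the prompts. If the two criteria vary isotropically, every choice of weights gets at least one in eight of this user's comparisons wrong.

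Barreto et al. warn that a model with too many features may fit each rater separately. The example shows a different problem, since it has three features and arbitrarily many raters. In this paper we determine exactly when the problem can occur. Below a width of about twice the number of true criteria, a small group of raters forces the features to work for everybody, and we compute the size of that group. At larger widths no finite group does.

We then consider models that make mistakes. We prove that small error on the raters implies proportionally small error on every user, without any smoothness or boundedness assumption on the learned features.

## 2 Background

We use the setting of the synthetic-rater experiments in [1]. A context $X$ is drawn, followed by two responses $Y,Y'$ that are independent and identically distributed given $X$. An unknown map $\phi(x,y)\in\mathbb R^k$, with $k\ge2$, lists the *criteria* that people care about. A *user* is a nonzero vector $\omega\in\mathbb R^k$ and prefers the response with the larger value of $\langle\omega,\phi(x,y)\rangle$. The *raters* are users $\omega_1,\dots,\omega_m$.

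**Reward-feature models.** An RFM of *width* $d$ is any measurable map $\psi(x,y)\in\mathbb R^d$. Write $\Delta\psi=\psi(X,Y)-\psi(X,Y')$, and define $\Delta\phi$ in the same way. The error of weights $w\in\mathbb R^d$ for user $\omega$ is
$$\operatorname{err}(\psi,w;\omega)=\mathbb P\big(\langle w,\Delta\psi\rangle\langle\omega,\Delta\phi\rangle\le0\big).$$
Ties count as mistakes. We say that $\psi$ *fits* $\omega$ if some $w$ has zero error, and that it *misses* $\omega$ if $\inf_w\operatorname{err}(\psi,w;\omega)>0$. The raters *suffice at width $d$* if every RFM of width $d$ that fits all of them fits every user.

**Assumptions.** We idealise the criteria as continuous and assume the following throughout.

> **(A)** For each $x$, the vector $\phi(x,Y)$ has a density that is positive on a connected open set $K_x$ and zero elsewhere.

We say that there are *several contexts* if the contexts can be split into two sets $\mathcal X_1,\mathcal X_2$ of positive probability.

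## 3 From raters to users

**What comparisons reveal.** Suppose that raters followed the Bradley–Terry model with a known noise level, and that an RFM matched their choice probabilities. It would then match their reward differences, and $k$ linearly independent raters would be enough at any width. Matching their rankings is a weaker requirement. It determines each reward only up to an increasing transformation, which may depend on both the rater and the context. These transformations are tied together only by the linear relations among the raters' weights, and such relations must exist when $m>d$.

**Theoretical analysis.** Our first result says when there are enough relations.

**Proposition 1.** *Suppose that there are several contexts and that $d\ge k$. Then $m$ raters drawn independently from a continuous density suffice at width $d$ with probability one if and only if*
$$m>d\qquad\text{and}\qquad(2k-d)(m-d)\ge m-2.\tag{1}$$
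*If $d\le2k-2$ and (1) fails, then with positive probability some RFM of width $d$ fits all the raters and misses almost every user.*

All proofs are in Appendix A. For $3\le k\le d\le2k-2$, the least $m$ satisfying (1) is
$$m^*=d+1+\left\lfloor\frac{d-3}{2k-d-1}\right\rfloor.\tag{2}$$
This number grows from $k+1$ at $d=k$ to $4k-6$ at $d=2k-2$. It depends neither on the number of contexts nor on the size of the network. The raters need not be representative, since their density may be concentrated near a single taste.

For $d\ge2k-1$, condition (1) has no solution. In this range a careful choice of raters does not help either.

**Proposition 2.** *Suppose that there are several contexts and that $d\ge2k-1$. For any $m$ raters, some RFM of width $d$ fits them all and misses a user. If $\mathcal X_1$ and $\mathcal X_2$ are equally likely and $\Delta\phi$ is rotation invariant in each context, the best error for that user can be made at least $1/(5m)$. If, in addition, all raters are at an angle less than $\gamma<\pi/2$ from a common direction, it can be made at least $1/4-\gamma/(2\pi)$.*

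**Users who like or dislike each criterion.** Barreto et al. sample users from $\{-1,1\}^k$, with independent coordinates that equal $1$ with probability $p$. Proposition 1 does not cover this discrete population, whose threshold turns out to be lower by one.

**Proposition 3.** *Suppose that there are several contexts, $k\ge3$, and $p,\delta\in(0,1)$.*

1. *Let $d\le2k-3$, and sample $m\ge C_p(k+\ln(1/\delta))$ raters independently from this population, where $C_p$ depends only on $p$. With probability at least $1-\delta$, every RFM of width $d$ that fits them fits all of $\{-1,1\}^k$.*
2. *Let $d\ge2k-2$. For each $\omega\in\{-1,1\}^k$, some RFM of width $d$ misses $\omega$ and fits all of $\{-1,1\}^k\setminus\{\pm\omega\}$.*

In the second case, a guarantee for the whole population requires a rater from each of the $2^{k-1}$ pairs of opposite users.

**Comparing across contexts.** The example in Section 1 exploits the fact that rewards in different contexts are never compared. Suppose instead that raters compare two independently drawn pairs $(x,y)$ and $(x',y')$. Formally, there is then a single context, and these pairs are its responses.

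**Proposition 4.** *Suppose that there is a single context, that its set $K_x$ is bounded, and that $d\ge k$. Then $m$ raters drawn independently from a continuous density suffice at width $d$ with probability one if and only if*
$$d<\min\{m,\;k(k+1)/2\}.\tag{3}$$

This change in data collection makes the admissible width quadratic in $k$. The table gives the numbers of raters required by Propositions 1 and 4 for $k=13$, the number of criteria in [1].

| Width $d$ | 13 | 16 | 20 | 22 | 24 | 25 | 32 | 128 |
|---|---|---|---|---|---|---|---|---|
| Within contexts | 14 | 18 | 24 | 29 | 46 | ∞ | ∞ | ∞ |
| Across contexts | 14 | 17 | 21 | 23 | 25 | 26 | 33 | ∞ |

## 4 Approximate fits

A trained model does not fit its raters exactly. A small ranking error also places no bound on the size of the features, which may jump or take huge values on rare responses. We can nevertheless control every user's error if the sets $K_x$ have no sharp corners.

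> **(B)** There is a $\kappa\ge1$ such that each $K_x$ has diameter at most one and is the $(1/\kappa)$-neighbourhood of a compact convex set, and the density of $\phi(x,Y)$ on $K_x$ lies in $[1/\kappa,\kappa]$.

The diameter bound is only a normalisation, because rescaling $\phi(x,\cdot)$ changes no preference.

**Proposition 5.** *Assume (B) and $d\ge k$. Suppose that (1) holds, or that there is a single context and (3) holds. For almost every choice of $m$ raters there is a constant $C$, depending only on the raters and $\kappa$, with the following property. For every RFM $\psi$ of width $d$ and all weights $w_1,\dots,w_m$, there is a matrix $A\in\mathbb R^{d\times k}$ such that*
$$\sup_{\omega\ne0}\operatorname{err}(\psi,A\omega;\omega)\le C\max_i\operatorname{err}(\psi,w_i;\omega_i).\tag{4}$$

The linear rate is the best possible, since the raters are themselves users.

**Training and adaptation.** Let $\Psi$ be a class of RFMs of width $d$. Suppose that the sets $\{(x,y,y'):\langle w,\psi(x,y)-\psi(x,y')\rangle>0\}$, for $\psi\in\Psi$ and $w\in\mathbb R^d$, have VC dimension at most $v$, where $v\ge1$. Each rater labels $n$ independent comparisons. Training returns $\psi\in\Psi$ and weights that get at most a fraction $\hat\epsilon$ of each rater's comparisons wrong. A new user labels $\hat n$ fresh comparisons, and adaptation returns weights $\hat w$ that make the fewest mistakes on them.

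**Proposition 6.** *In the setting of Proposition 5, for any user $\omega$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{err}(\psi,\hat w;\omega)\le C\left(\hat\epsilon+\frac{v\ln(2n)+\ln(2/\delta)}{n}\right)+C_0\,\frac{d\ln(2\hat n)+\ln(2/\delta)}{\hat n}.\tag{5}$$
*Here $C$ depends only on the raters and $\kappa$, and $C_0$ is an absolute constant.*

The bounds in [1] need none of our structural assumptions, but they concern the average user and level off as $n$ grows with $m$ fixed. Bound (5) holds for each user. When the training data can be fitted, it tends to zero with the same $m^*$ raters.

**Why not learn features of pairs?** One could let the features depend on both responses at once. The raters' hyperplanes cut $\mathbb R^k$ into finitely many cones, and such a model could output one fixed vector from the cone containing $\Delta\phi$. It would fit every rater at width $k$, yet fit no user who is not parallel to a rater. Our guarantees therefore rely on scoring each response separately, which is a further argument for the RFM architecture.

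**Limitations.** Our negative results concern what a good fit guarantees. A particular optimiser may avoid the bad solutions, and [1] reports successful adaptation at widths 32 and 128. We have run no experiments. Our positive results assume that all $k$ criteria vary continuously within each context. The constant in (4) is not explicit, and our proof does not bound it polynomially in $k$. Some condition like (B) is needed for a linear rate: on a cube, error $\epsilon$ for the raters can become error of order $\sqrt\epsilon$ for a user (Appendix A.3).

## 5 Related work

RFMs were introduced in [1] and, concurrently, in [2, 3]. Guarantees for shared features fall into two groups. The first draws training and test tasks from the same population and bounds the average loss [1, 4, 5, 6]. The second assumes that the training tasks are diverse, which allows transfer to a specified task [7, 8]. Park et al. [9] and Kang [10] develop diversity conditions for personalised preferences. Their analyses use a correctly specified choice model, which fixes the scale of the rewards. Proposition 2 shows that raters who span all the criteria are no longer enough when only rankings are matched.

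The closest result to ours is that of Lyu and Fu [11] on post-nonlinear mixtures. They show that smooth invertible transformations of at most $k(k+1)/2$ generic linear forms must be affine if they satisfy a linear relation with no zero coefficient. Our Lemma 1 is their second-derivative argument without the smoothness assumption, and the sufficiency half of Proposition 4 follows readily from it. The idea that several orderings can determine a cardinal scale is much older [12]. Lyu and Fu also bound the mean squared second derivative at rate $n^{-1/4}$, assuming bounded fourth derivatives. Their setting has no contexts, so the thresholds in Propositions 1–3 do not arise there. Proposition 5 needs no regularity of the learned functions and leads to a rate of $(\ln n)/n$ in ranking error.

Condition (1) resembles Ledermann's bound in factor analysis [13]. Geometrically, it counts the general points through which a rational normal scroll can pass. Eisenbud and Popescu [14] study this question using Gale duality, which we also use. Landesman [15] settles it for smooth scrolls over algebraically closed fields, corresponding to $k<d\le3k/2$. We need real solutions, and singular and reducible cases as well, so we give direct proofs. We also use a continuous form of an inequality of Diaconis and Graham [16], and the standard technique of removing ridge functions by finite differences [17].

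## 6 Conclusion

We have determined how many raters an RFM must agree with before it can represent every user. With $k$ criteria, a number of raters linear in $k$ is enough up to width $2k-2$, and no finite number is enough beyond it. Under a regularity condition, the guarantee degrades only linearly with the raters' error. These results give a reason to prefer the narrowest model that fits the raters, and a reason to collect comparisons across prompts.

## References

[1] A. Barreto, V. Dumoulin, Y. Mao, M. Rowland, N. Perez-Nieves, B. Shahriari, Y. Dauphin, D. Precup, and H. Larochelle. Capturing individual human preferences with reward features. *NeurIPS*, 2025.

[2] I. Shenfeld, F. Faltings, P. Agrawal, and A. Pacchiano. Language model personalization via reward factorization. *COLM*, 2025.

[3] A. Bose, Z. Xiong, Y. Chi, S. S. Du, L. Xiao, and M. Fazel. LoRe: Personalizing LLMs via low-rank reward modeling. *COLM*, 2025.

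[4] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[5] A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

[6] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

[7] N. Tripuraneni, M. I. Jordan, and C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.

[8] S. S. Du, W. Hu, S. M. Kakade, J. D. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.

[9] C. Park, M. Liu, D. Kong, K. Zhang, and A. Ozdaglar. RLHF from heterogeneous feedback via personalization and preference aggregation. *arXiv*, 2024.

[10] E. H. Kang. Personalized alignment revisited: The necessity and sufficiency of user diversity. arXiv:2605.09119, 2026.

[11] Q. Lyu and X. Fu. Provable subspace identification under post-nonlinear mixtures. *NeurIPS*, 2022.

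[12] G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, 1960.

[13] W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 1937.

[14] D. Eisenbud and S. Popescu. The projective geometry of the Gale transform. *Journal of Algebra*, 2000.

[15] A. Landesman. Interpolation of varieties of minimal degree. arXiv:1605.01492, 2016.

[16] P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *JRSS B*, 1977.

[17] A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

[18] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

[20] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

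## A Proofs and an additional example

Let $\Omega$ and $W$ be the matrices with rows $\omega_i$ and $w_i$. Write $\ell_i(u)=\langle\omega_i,u\rangle$, and let $a*r$ denote the entrywise product. A *relation* is a vector $r$ with $\sum_ir_iw_i=0$. We put $c=2k-d$ and $e=m-d$. A model can always be widened by adding zero features.

### A.1 Exact fits

**Coupling by rank.** Fix a context $x$ in which $w$ has error at most $\epsilon$ for $\omega$. Let $L=\langle\omega,\phi(x,Y)\rangle$ and $G=\langle w,\psi(x,Y)\rangle$, and define $L',G'$ from $Y'$. The distribution function $F$ of $L$ is continuous, and it is strictly increasing on the interval of values of $L$. With $\xi$ independent and uniform on $[0,1]$, set
$$q=\mathbb P(G'<G\mid Y)+\xi\,\mathbb P(G'=G\mid Y).$$
Then $q$ is uniform, and $G$ is almost surely its own quantile function evaluated at $q$. Correctly ordered pairs contribute equally to $q$ and to $F(L)$. Hence $|q-F(L)|$ is at most the probability of a mistake given $Y$. Taking $T=F^{-1}(q)$, we obtain
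$$G=g(T)\text{ with }g\text{ nondecreasing},\qquad T\sim L,\qquad\mathbb E|F(T)-F(L)|\le\epsilon.\tag{6}$$

Call rater $i$ *affine* if, for almost every $x$, there are $a_i(x)>0$ and $b_i(x)$ such that almost surely
$$\langle w_i,\psi(x,Y)\rangle=a_i(x)\langle\omega_i,\phi(x,Y)\rangle+b_i(x).$$
We use two elementary facts.

- **(F1)** If $k$ linearly independent raters are affine with $a_i(x)=t(x)a_i(x_0)$, then $\psi$ fits every user. Indeed, the weights $\sum\lambda_iw_i$ fit the user $\sum\lambda_ia_i(x_0)\omega_i$.
- **(F2)** Let $l_1,l_2,\dots$ be two or more independent linear forms. If linear forms $l_j'$ satisfy $l_1l_j'=l_jl_1'$ for all $j$, then $l_j'=tl_j$ for a constant $t$. Indeed, $l_1$ divides $l_2l_1'$, so it divides $l_1'$.

**Lemma 1.** *Consider a set of raters whose weights have zero error and whose matrices $\omega_i\omega_i^\top$ are linearly independent. If $r$ is a relation among them, every rater with $r_i\ne0$ is affine.*

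*Proof.* In almost every context, (6) gives $G_j=g_j(L_j)$ for every $j$. Thus $\sum_jr_jg_j(\ell_j(u))=0$ almost everywhere on $K_x$. Choose a symmetric matrix $Q$ with $\omega_j^\top Q\omega_j=\delta_{ij}$, and apply $\operatorname{tr}(Q\nabla^2)$ in the sense of distributions. This gives $r_ig_i''=0$ on the interval $\ell_i(K_x)$. So $g_i$ is affine. Its slope is positive because ties are mistakes. ∎

Call $\Omega$ *$e$-rigid* if the following holds. Whenever $P,Q\in\mathbb R^{m\times e}$ satisfy $\Omega^\top P=\Omega^\top Q=0$, $P$ has rank $e$, and the $i$th rows of $P$ and $Q$ are linearly dependent for every $i$, the matrix $Q$ is a multiple of $P$.

**Lemma 2.** *If $d\ge k$ and (1) holds, then almost every $\Omega$ is $e$-rigid.*

*Proof.* Put $q=m-k$. Rigidity depends only on $\ker\Omega^\top$. For Gaussian $\Omega$, this kernel has the same law as the column space of a Gaussian matrix $N\in\mathbb R^{m\times q}$. It is therefore enough to show that the matrices $N$ for which rigidity fails form a null set. We may assume that any $q$ rows $N_i$ are independent.

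Write a violating pair as $P=NA$ and $Q=NB$. Then $A$ is injective and $B$ is not a multiple of $A$. Each row $N_i$ annihilates a nonzero combination of $A$ and $B$. After adding a small generic multiple of $B$ to $A$, we have $N_i(B-t_iA)=0$ for real numbers $t_i$.

Let $\tau_1,\dots,\tau_J$ be the distinct values of the $t_i$, with multiplicities $m_j$. A small change of basis in $\operatorname{span}(A,B)$ moves them by an arbitrary Möbius map near the identity. We may thus assume that the first $\min(J,3)$ of them are rational. Multiplying $A$ and $B$ on the right by an invertible matrix, we may also assume that $e$ rows of $A$ form the identity.

Let $E_j=\ker(B-\tau_jA)$, with dimension $\nu_j$, and let $\rho_j=e-\nu_j\ge1$. The spaces $E_j$ are independent, since they lie in distinct eigenspaces of $A^+B$, where $A^+$ is a left inverse of $A$. The $m_j$ rows with $t_i=\tau_j$ lie in the left kernel of $B-\tau_jA$, which has dimension $q-\rho_j<q$. Hence $m_j\le q-\rho_j$.

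There are countably many choices of the partition of the raters, the ranks, the identity rows and the rational values. For each choice, the remaining data range over a manifold with the following parameters.

| Data | Number of parameters |
|---|---|
| The remaining $\tau_j$ | at most $m-3$ |
| $A$ | $qe-e^2$ |
| The spaces $E_j$ | $\sum\nu_j\rho_j$ |
| $B$, which is prescribed on $\bigoplus E_j$ | $qe-q\sum\nu_j$ |
| The rows of $N$ | $mq-\sum m_j\rho_j$ |

We have $\sum_j[\nu_j(q-\rho_j)+m_j\rho_j]\ge\sum_jm_je=me$. The total is therefore at most
$$mq+m-3+e(2q-e-m)=mq+m-3-ce<mq.$$
The projection of each such manifold to the space of matrices $N$ is null. ∎

Call the raters *generic* if any $k$ of them are independent, their matrices $\omega_i\omega_i^\top$ are independent, and $\Omega$ is $e$-rigid. The least solution $m^*$ of (1) is at most $\max(3,4k-6)\le k(k+1)/2$. So almost every group of $m^*$ raters is generic.

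**Proof of Proposition 1: sufficiency.** Keep only $m=m^*$ generic raters, and suppose that $\psi$ fits them. Let $R\in\mathbb R^{m\times e}$ have independent relations as columns. By Lemma 1, every rater whose row $R_i$ is nonzero is affine. Set $a_i(x)=1$ for the other raters.

The matrix $P_x=\operatorname{diag}(a(x))R$ has rank $e$. It satisfies $\Omega^\top P_x=0$, because $P_x^\top\Omega\,\phi(x,Y)$ is almost surely constant. Fix a typical context $x_0$. Rigidity gives $P_x=t(x)P_{x_0}$, so $a_i(x)=t(x)a_i(x_0)$ whenever $R_i\ne0$. There are more than $k$ such raters, since any $k$ are independent. Now apply (F1). ∎

The counterexamples with several contexts all come from one construction.

**Lemma 3.** *Suppose that there are several contexts. Let $\Lambda_1,\Lambda_2\in\mathbb R^{c\times k}$, with $\Lambda_1$ of rank $c$. There is an RFM of width $2k-c$ that*

- *fits $\omega$ if $\Lambda_2\omega=a\Lambda_1\omega$ for some $a>0$;*
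- *misses $\omega$ if $\alpha\Lambda_1\omega\ne(1-\alpha)\Lambda_2\omega$ for all $\alpha\in[0,1]$.*

*Proof.* Take the weight space to be $\{(u_1,u_2):\Lambda_1u_1=\Lambda_2u_2\}$, which has dimension $2k-c$. Define the reward on $\mathcal X_j$ to be $\langle u_j,\phi(x,y)\rangle$. This is linear in the weights, so it defines an RFM. The weights $(a\omega,\omega)$ prove the first claim.

Suppose that the error for $\omega$ tends to zero along a sequence of weights. The error on $\mathcal X_j$ is one if $u_j=0$. Otherwise it is continuous in the direction of $u_j$ and vanishes only at the direction of $\omega$. So both directions converge to that of $\omega$. Any limit point $\alpha$ of $|u_1|/(|u_1|+|u_2|)$ then satisfies $\alpha\Lambda_1\omega=(1-\alpha)\Lambda_2\omega$. ∎

**Lemma 4.** *Let $c,e,s\ge1$ and $m=c+e+2s$, with $ce\le m-3$. For all $V$ in a nonempty open set of $(c+s)$-dimensional subspaces of $\mathbb R^m$, there is a vector $a$ with distinct positive entries such that $\{u\in V:a*u\in V\}$ has dimension $c$.*

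*Proof.* Consider the bilinear form $\langle a*u,u'\rangle$ on $V\times V^\perp$. Its left kernel is $E=\{u\in V:a*u\in V\}$, and its right kernel is $E'=(V+a*V)^\perp$. Call $(a,V)$ *regular* if the form has rank $s$ and the linear map $E\otimes E'\to\mathbb R^m$ given by $u\otimes u'\mapsto u*u'$ is injective.

Near a regular pair, having rank $s$ is equivalent to the vanishing of a $c\times e$ Schur complement. Its derivative in a direction $\dot a$ is the form $\langle\dot a,u*u'\rangle$ on $E\times E'$. By regularity, this derivative is surjective. The implicit function theorem then gives a nearby solution $a$ for every nearby $V$. So it is enough to find one regular pair with $a=(1,\dots,m)$.

The hypothesis reads $(c-1)(e-1)\le2s-2<s^2$, so $\min(c,e)\le s$. Exchanging $V$ and $V^\perp$ preserves regularity and exchanges $c$ and $e$. We may therefore assume $c\le s$.

Put $D=c+2s-3$. Choose polynomials $f_1,\dots,f_c$ of degree at most $D$, and $g_1,\dots,g_{s-c}$ of degree at most $D+1$, such that:

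1. the polynomials $f_j,tf_j,t^2f_j,g_l,tg_l$ form a basis of those of degree at most $D+2$;
2. the polynomials $t^if_j$, for $0\le i<e$, are independent.

The first condition holds for $f_j=t^{3(j-1)}$ and $g_l=t^{3c+2(l-1)}$. The second holds for $f_j=t^{e(j-1)}$, which is allowed because $e(c-1)\le D$. Each condition fails only on a proper algebraic set of coefficients, so both can be met at once.

Identify polynomials of degree less than $m$ with their values at $1,\dots,m$, and let $V=\operatorname{span}(f_j,tf_j,g_l)$. Then $V+a*V$ consists of all polynomials of degree at most $D+2=m-e-1$. So the form has rank $s$, and $E=\operatorname{span}(f_j)$.

Let $\lambda_i=\prod_{j\ne i}(i-j)^{-1}$. Lagrange interpolation gives $\sum_i\lambda_if(i)=0$ whenever $\deg f\le m-2$. Hence $E'=\lambda*\operatorname{span}(1,\dots,t^{e-1})$. The second condition now gives regularity. ∎

**Proof of Proposition 1: necessity.** Proposition 2 covers $d\ge2k-1$, so assume $c\ge2$. A model that fits a group fits all its subgroups, so we may take $m=m^*-1$.

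If $d>k$, then $e\ge1$ by (2), and $ce\le m-3$. Apply Lemma 4 with $s=d-k$. If $d=k$, then $m=k=c$, and the conclusion of that lemma holds trivially with $V=\mathbb R^m$. In either case, let $\Omega$ have a column space $V$ of this kind. Write a basis of $\{u\in V:a*u\in V\}$ as $\Omega\Lambda_1^\top$, and its entrywise product with $a$ as $\Omega\Lambda_2^\top$. Then $\Lambda_1$ has rank $c$, and $\Lambda_2\omega_i=a_i\Lambda_1\omega_i$.

The eigenspaces of $\operatorname{diag}(a)$ are lines, so $\Lambda_2$ is not a multiple of $\Lambda_1$. By (F2), the vectors $\Lambda_1\omega$ and $\Lambda_2\omega$ are independent for almost every $\omega$. The model of Lemma 3 therefore fits the raters and misses almost every user.

Such matrices $\Lambda_1,\Lambda_2$ exist for an open set of groups. Their existence is preserved by a common invertible linear map and by nonzero rescalings of individual raters. These operations can move any group into any ball: rescale the raters onto an affine hyperplane, contract within that hyperplane, and apply a linear map. A continuous density is positive on some ball, so the failure has positive probability. ∎

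**Proof of Proposition 2.** Choose a plane to which no rater is orthogonal. The raters' hyperplanes cut it into sectors, one of which has angle at least $\pi/m$. Inside that sector take unit vectors $\lambda_1,\lambda_2$ at an angle $\theta=4\pi/(5m)$. Then $\langle\lambda_1,\omega_i\rangle\langle\lambda_2,\omega_i\rangle>0$ for all $i$. Lemma 3, with $\Lambda_j=\lambda_j^\top$, gives a model that fits the raters and misses $\omega=\lambda_1-\lambda_2$.

Any weights satisfy $\langle\lambda_1,u_1\rangle\le0$ or $\langle\lambda_2,u_2\rangle\ge0$. So one of $u_1,u_2$ is zero or is at an angle of at least $\theta/2$ from $\omega$. Under rotation invariance, the error within a context is the angle divided by $\pi$. The total error is thus at least $\theta/(4\pi)=1/(5m)$. For the last claim, place $\lambda_1,\lambda_2$ symmetrically about the common direction, with $\theta=\pi-2\gamma$. ∎

**Proof of Proposition 3.** We start with part 2. After changing the signs of the criteria, the user to be missed is $(1,\dots,1)$. For $u\in\mathbb R^k$, let
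$$\Lambda_1u=\Big(\sum_ju_j-(k-1)\frac{u_1+u_2}2,\;u_1-u_2\Big),$$
and define $\Lambda_2$ in the same way with $k+1$ in place of $k-1$. Take $u\in\{-1,1\}^k$, with $u_1=1$ by symmetry. If $u_2=-1$, the two images are equal. If $u_2=1$ and $\sum u_j\le k-2$, both are negative multiples of $(1,0)$. For $u=(1,\dots,1)$, they are $(1,0)$ and $(-1,0)$. Lemma 3 gives the claim.

For part 1, we may assume that $k$ exceeds a constant depending on $p$. Otherwise a large enough $C_p$ ensures that every user is sampled, with probability at least $1-\delta$.

*Step 1: a property of the sample.* Put $\gamma=\min(p,1-p)^2$. A quadratic form that is not diagonal is nonzero at a random user with probability at least $\gamma$. To see this, condition on all coordinates except the two in one of its cross terms.

Let $\mathcal F$ be a space of symmetric matrices of dimension at most $2k$. In each block of $b=\lceil2\sqrt k\rceil+1$ coordinates, some non-diagonal form vanishes on $\{\omega:\omega\omega^\top\in\mathcal F\}$, because $\binom b2>2k$. Disjoint blocks are independent. So, for large $k$,
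$$\mathbb P(\omega\omega^\top\in\mathcal F)\le(1-\gamma)^{\lfloor k/b\rfloor}\le\gamma/2.$$

Consider the sets $\{\omega:q(\omega)\ne0,\ \omega\omega^\top\notin\mathcal F\}$, where $q=l_1l_2-l_3l_4$ is not diagonal and the $l_j$ are linear forms. Each has probability at least $\gamma/2$. The first condition involves one polynomial of bounded degree in $4k$ parameters, so it defines a class of VC dimension $O(k)$ [18]. The second defines a class of VC dimension at most $2k$, since a shattered set has independent matrices $\omega\omega^\top$ that lie in one $\mathcal F$. The intersections therefore have VC dimension $O(k)$. By the $\epsilon$-net theorem [19], $C_p(k+\ln(1/\delta))$ raters meet all of these sets with probability at least $1-\delta$. Assume that they do.

*Step 2: the affine raters.* Let $\psi$ fit the raters. The matrices $\omega_i\omega_i^\top$ of the non-affine raters span at most $d$ dimensions, since otherwise Lemma 1 would apply to $d+1$ of them. Discard those raters. By Step 1, every form $l_1l_2-l_3l_4$ that vanishes on the remaining raters is diagonal.

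The monomials $u_iu_j^2$ are distinct. Consequently:

- **(F3)** If the linear forms $l_j$ are independent, the quadratic forms $q_j$ are diagonal, and $\sum l_jq_j=0$, then every $q_j$ is zero.

In particular, if $l_1,l_2$ are independent and $ll_1,ll_2$ both vanish on the remaining raters, then $l=0$. So these raters span $\mathbb R^k$, and the column space $V$ of $\Omega$ has dimension $k$.

*Step 3: the slopes.* For almost every $x$, the space $a(x)*V$ lies in the column space of $W$. Fix a typical $x_0$, and let $\mathcal U$ be the span of the entrywise ratios $a(x)/a(x_0)$ over typical $x$. Choose $z\in\mathcal U$ such that $z_i=z_j$ only if all elements of $\mathcal U$ agree in these two coordinates.

We have $\dim(V+z*V)\le d\le2k-3$. So there are independent forms $l_1,l_2,l_3$, and forms $l_j'$, with $l_j'(\omega_i)=z_il_j(\omega_i)$. The minors $q_{jh}=l_jl_h'-l_hl_j'$ vanish on the raters and are therefore diagonal. They satisfy $l_1q_{23}-l_2q_{13}+l_3q_{12}=0$. By (F3) and (F2), $l_j'=tl_j$ for some $t$.

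Thus $z$ is constant on the raters at which $l_1,l_2,l_3$ do not all vanish, and so is every ratio $a(x)/a(x_0)$. If a linear form $l$ vanishes on those raters, then $ll_1$ and $ll_2$ vanish on all remaining raters, so $l=0$. Those raters therefore span $\mathbb R^k$, and (F1) applies. ∎

**Proof of Proposition 4.** Suppose that (3) holds, and keep $d+1$ raters. Their weights have a nonzero relation $r$, and Lemma 1 applies almost surely. It gives $\sum r_ia_i\omega_i=0$, so more than $k$ raters are affine. Now use (F1).

For the converse, note that if a smooth function of $u=\phi(x,y)$ has zero error for $\omega$, then by (6) its derivatives in directions orthogonal to $\omega$ vanish.

If $m\le d$, use the features $\exp(\ell_i(u))$. They fit the raters. Since distinct exponentials are linearly independent, they fit no user who is not parallel to a rater.

If $d\ge k(k+1)/2$, choose $u_0$ far enough away that no $\ell_i(u-u_0)$ vanishes on $K_x$. Use the distinct entries of $(u-u_0)(u-u_0)^\top$ as features. One of the rewards $\pm\ell_i(u-u_0)^2$ fits rater $i$. A reward that fits $\omega$ must be a multiple of $\langle\omega,u-u_0\rangle^2$. No such multiple is strictly increasing in $\langle\omega,u\rangle$ when $\omega$ is orthogonal to $u_1-u_0$ for some $u_1\in K_x$. ∎

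### A.2 Approximate fits

Under (1), keep $m^*$ generic raters. Under (3), keep $d+1$ raters, who almost surely have both independence properties. Normalise them to unit length. Below, $C$ denotes a constant that depends only on the raters and $\kappa$ and may change from line to line. "Small" means below a threshold with the same dependence. For a random variable $V$, define
$$\operatorname{sp}(V)=\inf_{\beta\in\mathbb R}\mathbb E\min(|V-\beta|,1).$$
This quantity is subadditive, and $\operatorname{sp}(\theta V)\le\max(1,|\theta|)\operatorname{sp}(V)$.

In Lemmas 5–7 we fix a context in which every rater has error at most a small $\epsilon$. Let $U=\phi(x,Y)$, and take $L_i,G_i,T_i,g_i$ from (6).

Write the closure of $K_x$ as $K_*+\rho\mathbb B$, where $\rho=1/\kappa$ and $\mathbb B$ is the closed unit ball. For $0\le j\le4$, define the shrinking sets
$$K^j=K_*+(\rho-j\eta)\mathbb B,\qquad I_i^j=\ell_i(K^j).$$
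Choose $0<\eta\le\rho/5$ so that
$$\text{each }u\in K^0\text{ has }\ell_i(u)\notin I_i^4\text{ for at most one }i.\tag{7}$$
This is possible because no two raters are parallel. Indeed, if $u=u_*+\rho z$ with $u_*\in K_*$ and $z\in\mathbb B$, then $\ell_i(u)\notin I_i^4$ forces $|\ell_i(z)|>1-4\eta/\rho$.

Every projection of $U$ onto a unit vector has density at most $C$. The density of $L_i$ is at least $1/C$ on $I_i^{1/2}$. If $\pi_i$ denotes clipping to $I_i^1$, then (6) and Markov's inequality give
$$\mathbb E|\pi_i(T_i)-\pi_i(L_i)|\le C\epsilon,\qquad\mathbb P(L_i\in I_i^{j+1},\,T_i\notin I_i^j)\le C\epsilon\quad(j=1,2).\tag{8}$$

**Lemma 5.** *Let $f_1,\dots,f_m$ be bounded and measurable, and let $S=\sum_jf_j\circ\ell_j$. For each $i$ there is an affine function $A_i$ with $\int_{I_i^4}|f_i-A_i|\le C\int_{K^3}|S|$.*

*Proof.* Put $\sigma=\int_{K^3}|S|$. Let $Z$ have a smooth density on a ball about the origin, small enough that the shifts below add up to less than $\eta/2$. Define $Mf(t)=\mathbb Ef(t+\ell_i(Z))$. With $Q$ as in Lemma 1,
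$$(Mf_i)''(\ell_i(u))=\operatorname{tr}(Q\nabla^2)\,\mathbb ES(u+Z).$$
Moving the derivatives onto the density of $Z$ bounds the absolute value by $C\sigma$ on $K^{7/2}$. So each of $Mf_i,\dots,M^{m-1}f_i$ is uniformly within $C\sigma$ of an affine function on $I_i^4$.

For $j\ne i$, choose $z_j$ with $\ell_j(z_j)=0$ and $\ell_i(z_j)=1$, and set $D_jS(u)=S(u)-\mathbb ES(u+\ell_i(Z)z_j)$. These operators commute. The operator $D_j$ annihilates $f_j\circ\ell_j$ and acts on $f_i$ as $1-M$. Hence
$$\Big(\prod_{j\ne i}D_j\Big)S=\big((1-M)^{m-1}f_i\big)\circ\ell_i.$$
Integrate the absolute value over $K^{7/2}$, whose slices above $I_i^4$ have volume at least $1/C$. This gives $\int_{I_i^4}|(1-M)^{m-1}f_i|\le C\sigma$. Expanding the power finishes the proof. ∎

**Lemma 6.** *Let $H_i=f_i(T_i)$, where $f_i$ is nondecreasing and maps $I_i^1$ into $[0,1]$. Suppose that for each $i$, almost surely,*
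$$H_i=\beta_i+\sum_{j\ne i}\gamma_{ij}H_j,\tag{9}$$
*with constants $\beta_i$ and $|\gamma_{ij}|\le1$. Then there are $\alpha_i\ge0$ with $\operatorname{sp}(H_i-\alpha_iL_i)\le C\epsilon$.*

*Proof. Step 1: truncation.* By (8), outside an event of probability at most $C\epsilon$, we have $H_j\in[0,1]$ whenever $L_j\in I_j^2$. Since $\mathbb P(U\in K^2)\ge1/C$, it follows that $|\beta_i|\le m$. By (7) and (9), all the $|H_i|$ are at most $2m$ outside the same event. We may therefore clip each $f_i$ to $[-2m,2m]$. After clipping, (9) holds up to an $L^1$ error of $C\epsilon$. Define
$$\Theta=\sum_i\min_{\alpha\ge0,\,\beta}\mathbb E|H_i-\alpha L_i-\beta|,\qquad\Gamma=\sum_i\mathbb E\big[|H_i-f_i(L_i)|;\,L_i\in I_i^3\big].$$
It is enough to prove $\Theta\le C\epsilon$.

*Step 2: $\Theta\le C(\Gamma+\epsilon)$.* The function $f_i\circ\ell_i-\beta_i-\sum_{j\ne i}\gamma_{ij}f_j\circ\ell_j$ has norm at most $C(\Gamma+\epsilon)$ in $L^1(K^3)$. Lemma 5 gives affine functions $A_i$ with
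$$\mathbb E\big[|H_i-A_i(L_i)|;\,L_i\in I_i^4\big]\le C(\Gamma+\epsilon).\tag{10}$$
We may take $A_i$ nondecreasing. If it decreases, some constant lies between $A_i(t)$ and $f_i(t)$ for all $t\in I_i^4$, and we use that constant instead.

By (9) and (10), the affine function $A_i\circ\ell_i-\beta_i-\sum_{j\ne i}\gamma_{ij}A_j\circ\ell_j$ has norm at most $C(\Gamma+\epsilon)$ in $L^1(K^4)$. Since $K^4$ contains a ball of radius $\eta$, this function is at most $C(\Gamma+\epsilon)$ in absolute value on all of $K^0$. When $L_i\notin I_i^4$, (7) puts every other $L_j$ in $I_j^4$. So (9), together with (10) for the other raters, extends the estimate (10) to this event.

*Step 3: for fixed $\lambda\ge1$ and $\epsilon$ small enough, $\Gamma\le C\lambda\epsilon+C\Theta/\lambda$, with $C$ independent of $\lambda$.* Fix $i$ and drop the index. Let $A(t)=\alpha t+\beta$ attain the minimum in $\Theta$. Since $H$ is bounded, $\alpha\le C$. The monotone coupling of two laws minimises their $L^1$ distance, so $\mathbb E|f(L)-A(L)|\le\mathbb E|f(T)-A(L)|$. Hence
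$$\int_{I^1}|f-A|\le C\Theta.$$

Let $b(t)=\mathbb P(\min(L,T)\le t<\max(L,T))$. This function is Lipschitz with a constant $C_1\ge1$, because $L$ and $T$ have bounded densities. By (8), $\int_{I^1}b\le C\epsilon$, and so $b\le C\sqrt\epsilon$ on $I^2$. Fubini's theorem and (8) give
$$\mathbb E\big[|f(T)-f(L)|;\,L\in I^3\big]\le C\epsilon+\int_{I^2}b\,df.$$

Define $\tilde b(t)=\max_{t'\in I^2}\big(b(t')-|t-t'|/\lambda\big)_+$. It is $(1/\lambda)$-Lipschitz and dominates $b$ on $I^2$. For $\epsilon$ small enough, it is supported inside $I^1$. For $h>0$, the set $\{\tilde b>h\}$ is a union of intervals with centres $t'$ and radii $\lambda(b(t')-h)$. Shrinking these intervals about their centres by a factor $\lambda C_1$ puts them inside $\{b>h\}\cap I^1$. The Vitali covering lemma and integration over $h$ give $\int\tilde b\le C\lambda\epsilon$. Integrating by parts,
$$\int_{I^2}b\,df\le\int\tilde b\,df=\alpha\int\tilde b-\int\tilde b'\,(f-A)\le C\lambda\epsilon+C\Theta/\lambda.$$
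This proves Step 3. Combining Steps 2 and 3 with a large enough constant $\lambda$ gives $\Theta\le C\epsilon$. ∎

**Lemma 7.** *There is a vector $a\in[0,\infty)^m$ such that $a*r\ne0$ for every nonzero relation $r$, and every relation with $|a*r|=1$ satisfies*
$$|\Omega^\top(a*r)|\le C\epsilon,\qquad\operatorname{sp}(r_iG_i-a_ir_iL_i)\le C\epsilon\quad\text{for all }i.$$

*Proof.* The increment of $g_i$ across $I_i^1$ is positive, since otherwise ties would have probability at least $1/C$. The statement is unchanged by positive rescalings of the $w_i$, so we may assume that all these increments equal one.

Let the columns of $R$ be an orthonormal basis of the relations, and put $H_i=|R_i|\,(G_i-g_i(\min I_i^1))$. Taking the inner product of $\sum_jR_jG_j=0$ with $R_i/|R_i|$ gives (9). If $R_i=0$, then $H_i=0$ and (9) is trivial. Take $\alpha_i$ from Lemma 6, and set $a_i=\alpha_i/|R_i|$, or $a_i=0$ if $R_i=0$.

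Let $r$ be a unit relation. Since $|r_i|\le|R_i|$, we have $\operatorname{sp}(r_iG_i-a_ir_iL_i)\le C\epsilon$. Summing over $i$ gives $\operatorname{sp}(\langle\Omega^\top(a*r),U\rangle)\le C\epsilon$. The bound on projected densities implies $\operatorname{sp}(\langle z,U\rangle)\ge\min(|z|,1)/C$. Hence $|\Omega^\top(a*r)|\le C\epsilon$.

The events that $T_i$ lies below and above $I_i^1$ each have probability at least $1/C$. Between them, $r_iG_i$ differs by at least $|r_i|$, whereas $a_ir_iL_i$ varies by at most $|a_ir_i|$. Thus $|r_i|\le|a_ir_i|+C\epsilon$, and so $|a*r|\ge1/2$. Rescaling $r$ finishes the proof. ∎

**Proof of Proposition 5.** Let $\epsilon=\max_i\operatorname{err}(\psi,w_i;\omega_i)$, which we may assume to be small. Let $\epsilon_x$ be the sum of the raters' errors in context $x$. Choose $x_0$ with $\epsilon_{x_0}\le m\epsilon$, and put $\delta_x=\epsilon_x+\epsilon_{x_0}$. Write $a(x)$ for the vector given by Lemma 7.

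*Choice of $A$.* Choose $e$ relations, forming the columns of a matrix $R$, such that $P=\operatorname{diag}(a(x_0))R$ has orthonormal columns. Let $r$ and $\bar r$ be the first columns of $R$ and $P$. Then $\bar r$ is a unit vector and $|\Omega^\top\bar r|$ is small. No unit vector with fewer than $k$ nonzero entries lies in $\ker\Omega^\top$. By compactness, there is a set $J$ of $k$ raters with $|\bar r_i|\ge1/C$.

Every unit vector $\omega$ can be written uniquely as $\sum_{i\in J}\lambda_i\bar r_i\omega_i$, and $|\lambda_i|\le C$. Define the linear map $A$ by
$$A\omega=\sum_{i\in J}\lambda_ir_iw_i.$$
We show that its error in context $x$ is at most $C\delta_x$. Averaging over $x$ then proves (4). We may assume that $\delta_x$ is small.

*Comparison of contexts.* Let $Q=\operatorname{diag}(a(x))R$, which is nonzero. Write $Q=tP+Z$, with $Z$ orthogonal to $P$ in the Frobenius inner product. Then $t\ge0$, because both $a(x)$ and $a(x_0)$ are nonnegative. With a single context, $Z=0$.

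In general, consider the pairs $(P',Z')$ in which $P'$ has orthonormal columns, $Z'$ has unit norm and is orthogonal to $P'$, and corresponding rows are linearly dependent. They form a compact set. By rigidity, $\|\Omega^\top P'\|+\|\Omega^\top Z'\|$ has a positive minimum on it. Since $\|\Omega^\top P\|$ is small, this and Lemma 7 give
$$\|Z\|\le C\|\Omega^\top Z\|\le C\delta_x\|Q\|.$$
It follows that $t\ge\|Q\|/C>0$ and $|a(x)*r/t-\bar r|\le C\delta_x$.

*The user's error.* Lemma 7, applied to a multiple of $r$, now gives $\operatorname{sp}(r_iG_i/t-\bar r_iL_i)\le C\delta_x$. Summing with the coefficients $\lambda_i$, we obtain
$$\langle A\omega,\psi(x,Y)\rangle/t=L+\beta+V,\qquad\mathbb E\min(|V|,1)\le C\delta_x,$$
where $L=\langle\omega,U\rangle$ and $\beta$ is a constant. A mistake requires $|L-L'|\le2\max(|V|,|V'|)$. The variable $L'$ has bounded density and is independent of $(L,V)$. So the error is at most
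$$2\,\mathbb P(|L-L'|\le2|V|)\le C\,\mathbb E\min(|V|,1)\le C\delta_x.\qquad∎$$

**Proof of Proposition 6.** We use the relative Vapnik–Chervonenkis bound [20, Section 5]. For a class of sets of VC dimension at most $v$, with probability at least $1-\delta$ over $n$ samples, every set satisfies $\mathbb P\le2\hat{\mathbb P}+\zeta$ and $\hat{\mathbb P}\le2\mathbb P+\zeta$. Here $\hat{\mathbb P}$ is the empirical frequency and $\zeta=O\big((v\ln(2n)+\ln(2/\delta))/n\big)$.

Order each comparison with the preferred response first, so that mistakes are the complements of the sets defining $v$. Apply the bound to each rater with failure probability $\delta/(2m)$. By Proposition 5, the error of $A\omega$ is then at most the first term of (5). Conditionally on $\psi$, apply the bound to the new user with failure probability $\delta/2$. The class now has VC dimension at most $d$. Since $\hat w$ makes no more empirical mistakes than $A\omega$, its error is at most four times that of $A\omega$, plus the second term of (5). ∎

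### A.3 The effect of corners

Let $\phi$ be uniform on $(0,1)^k$, and fix any raters whose coordinates are all positive. Let $\psi=\phi-(2,\dots,2)$ on the corner $(0,\eta)^k$, and let $\psi=\phi$ elsewhere.

With $w_i=\omega_i$, a mistake requires both responses to have true reward $O(\eta)$. So each rater's error is $O(\eta^{2k})$.

Now take $\omega=(2,-1,0,\dots,0)$. As $\eta\to0$, any weights with error at most $\eta^k$ must converge in direction to $\omega$. They then rank the corner below every other response. But $\omega$ prefers the corner to a fraction $1/4-o(1)$ of the responses. Hence $\inf_w\operatorname{err}(\psi,w;\omega)\ge\eta^k/3$ for small $\eta$, and (4) fails on the cube for these raters.
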